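\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Every Layer Counts: a Depth Hierarchy for Multilayer Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilayer Lookahead wraps the Lookahead optimizer around itself several times. Deeper versions do better in experiments, but the known guarantees do not improve with depth. We prove that depth forms a strict hierarchy. For every $n\ge0$ we give an explicit smooth loss on $\mathbb{R}^d$, with Gaussian gradient noise, on which $n+1$ layers approach a global minimizer in $\mathrm{poly}(d)$ iterations. With $n$ layers, no iterate makes progress for $\exp(d^{\Omega(1)})$ iterations, whatever the learning rate, loop lengths and synchronization parameters, and even if they are changed any fixed number of times. The reason is that each layer filters high frequencies out of the loss, at a rate that tuning cannot improve. The resulting threshold is sharp. If a smooth loss is perturbed by ripples of frequency $\omega$ and height $\omega^p$, then, given enough noise, $n\geq1$ layers can follow the gradient flow of the unperturbed loss when $p<2n$, and in general cannot when $p>2n$.
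\end{abstract}

\section{INTRODUCTION}

Many optimizers for deep networks are built by placing an outer loop around SGD. The simplest is Lookahead \citep{zhang}, which runs $k$ steps of an inner optimizer and keeps a fraction $\alpha$ of the displacement. Since the result is again an optimizer, the construction can be repeated. \citet{chavdarova} considered two layers for training GANs. \citet{pushkin} introduced Multilayer Lookahead with any number of layers, and observed that deeper versions perform better, most clearly while the learning rate is constant.

Theory has not explained this gain. \citet{wang} proved an $O(1/\sqrt T)$ rate to stationarity for one layer, and \citet{pushkin} proved it for two. The latter also showed that their bound is best when the method degenerates to SGD. For one layer, more is known. It reduces variance on noisy quadratics \citep{zhang}, admits stability-based generalization bounds \citep{zhou,lilei}, and stabilizes training in games \citep{pethick}. With $\alpha>1$, it can converge faster than tuned SGD on quadratic models \citep{agarwala}. We know of no result showing that a second layer, or a tenth, can do something that fewer layers cannot do after retuning.

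We show that every additional layer can. The results concern the algorithm of \citet{pushkin} without modification, and the hard instances satisfy their assumptions on the loss and the noise.

Our contributions are as follows.

1) We prove a depth hierarchy. For every $n\ge0$, there is a loss on which $n+1$ layers succeed in polynomial time, while $n$ layers need stretched-exponential time under every tuning (Theorem~\ref{thm:main}). The case $n=0$ separates Lookahead from SGD.

2) We determine how much roughness $n$ layers tolerate. For ripples of frequency $\omega$, the critical height is $\omega^{2n}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

3) We show that $O(\log\omega)$ layers remove ripples of any polynomial height, with $k=4$ and $\alpha=1/2$ in every layer below the outermost one.

4) We identify the objective that Multilayer Lookahead implicitly descends when the noise dominates the steps. It is the loss passed through a product of low-pass filters, one per layer (Theorem~\ref{thm:filter}).

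\section{METHOD}

We minimize $f:\mathbb{R}^d\to\mathbb{R}$ using stochastic gradients $\nabla f(x)+\sigma\zeta$, where $\sigma>0$ and $\zeta\sim\mathcal N(0,I_d)$ is drawn afresh at each call. The hyperparameters are a learning rate $\gamma>0$, loop lengths $k_1,\dots,k_n\ge1$, and synchronization parameters $\alpha_1,\dots,\alpha_n\in(0,1]$. Layer $1$ is the innermost.

\begin{algorithm}[h]
\caption{One round of level $j$, started at $y$}\label{alg}
\begin{algorithmic}[1]
\Function{Round}{$j,y$}
\If{$j=0$} \Return $y-\gamma(\nabla f(y)+\sigma\zeta)$ \EndIf
\State $x\gets y$
\For{$i=1,\dots,k_j$} $x\gets$ \Call{Round}{$j-1,x$} \EndFor
\State \Return $(1-\alpha_j)y+\alpha_jx$ \Comment{synchronization}
\EndFunction
\end{algorithmic}
\end{algorithm}

Lookahead with $n$ layers, denoted LA-$n$, repeats rounds of level $n$ (Algorithm~\ref{alg}). Thus LA-$0$ is SGD and LA-$1$ is Lookahead. An \emph{iteration} is one gradient call, and a round of level $n$ has $m=k_1\cdots k_n$ iterations. We write $x_t$, $t\geq0$, for the point queried at iteration $t$, and $y_r=x_{rm}$ for the slow weights after $r$ rounds.

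By induction, a round of level $j$ moves its starting point by $-\gamma\alpha_1\cdots\alpha_j$ times the sum of the stochastic gradients computed in it. The Gaussian part of this displacement has variance $v_j$ per coordinate, where
\begin{equation}\label{eq:v}
v_0=\gamma^2\sigma^2,\qquad v_j=\alpha_j^2k_jv_{j-1}.
\end{equation}

To allow for step decay, we also consider \emph{schedules with $N$ phases and depth $n$}. Each phase runs Multilayer Lookahead with at most $n$ layers for a predetermined number of rounds, starting from the slow weights of the previous phase. Each phase has its own hyperparameters. It also has its own noise level $\sigma$, which models a change of batch size.

\section{CONVERGENCE ANALYSIS}\label{sec:conv}

A stationary point of a rough loss may be a poor one, so we measure progress toward the global minimizers. Our hard losses are built from
\[
f_a(x)=-\cos x-a\cos\omega x,\qquad x\in\mathbb{R},
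\]
where $a>0$ and $\omega$ is a large integer. Given $n\ge0$, $p>2n$ and an integer $M\geq1$, we use the amplitudes
\begin{equation}\label{eq:amp}
a_i=\omega^{2n+(2i-1)\eps},\quad i=1,\dots,M,\qquad \eps=\frac{p-2n}{2M}.
\end{equation}
For large $\omega$ they give $|f_a'|\le G:=\omega^{p+1}$ and $|f_a''|\le L:=\omega^{p+2}$. We call a schedule \emph{admissible} if each phase satisfies
\begin{equation}\label{eq:adm}
\sigma\ge G\qquad\text{or}\qquad\gamma\le1/L .
\end{equation}
So all hyperparameters are admissible once the noise is as large as the gradient bound. Under the step size condition $\gamma\le1/L$, all batch sizes are admissible.

\begin{theorem}[Depth hierarchy]\label{thm:main}
Fix $n\ge0$, $N\ge1$ and $\eta\in(0,1)$. Let $p=2n+1$, $M=\lceil2N(n+2)/\eta\rceil$ and $d=M\omega$. Let
\[
f(x)=\sum_{l=1}^d f_{a(l)}(x^{(l)}),\qquad \mathcal E(x)=\frac1d\sum_{l=1}^d\big(1-\cos x^{(l)}\big),
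\]
where each amplitude in \eqref{eq:amp} is used in $\omega$ coordinates. Start at $x_0=(\pi/2,\dots,\pi/2)$. There are $c,C>0$ such that, for all large $\omega$, each of the following holds with probability at least $1-e^{-c\omega}$.
\begin{enumerate}
\item[(i)] For any given $\sigma\ge G$, LA-$(n+1)$ with suitable constant hyperparameters ends at slow weights $y_R$ with $\mathcal E(y_R)\le\eta$, after at most $C\sigma^2$ iterations.
\item[(ii)] For any given admissible schedule with $N$ phases and depth $n$,
\[
\mathcal E(x_t)\ge1-\eta\qquad\text{for all } t\le\exp(\omega^c).
\]
\end{enumerate}
\end{theorem}

The error $\mathcal E$ equals $1$ at $x_0$ and vanishes exactly at the global minimizers of $f$. At $\sigma=G$, the two parts use the same oracle and the running time in (i) is polynomial in $d$. Part (ii) covers the fast weights of every layer, so returning the best iterate does not help. The order $\sigma^2$ in (i) is what the noise costs even without ripples: that many calls are needed to distinguish $-\cos x$ from $\cos x$.

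Next, we locate the threshold for general losses. Following the multiscale model of \citet{kong}, write $f=F+\psi$, where $F$ varies slowly and $\psi$ oscillates. We call a real function $\psi$ an \emph{$(\omega,p)$-ripple} if
\[
\psi(x)=\int e^{\ii\langle\xi,x\rangle}\mu(d\xi),
\]
where the complex measure $\mu$ has total variation at most $\omega^p$ and is supported on $\omega\le\|\xi\|\le\omega^2$.

\begin{theorem}\label{thm:upper}
Fix $d\geq1$, $p\ge0$, $A,t_*>0$, $\eps\in(0,1]$, a point $y_0$, and a function $F$ with $1$-Lipschitz gradient. Let $X$ solve $\dot X=-\nabla F(X)$, $X(0)=y_0$. Let $n\ge1$ and $k\ge3$, which may depend on $\omega$, satisfy
\begin{equation}\label{eq:nk}
nk\le\omega^{2-\eps},\qquad \omega^p(2/k)^n\le\omega^{-\eps},\qquad k^n\le\omega^A .
\end{equation}
There is a constant $C$ such that the following holds for $\sigma\ge\omega^C$. Set $\tau=\omega^{-\eps/2}$, $h=\tau k^n/\sigma^2$, and
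\[
\gamma=\frac2{\omega\sigma},\qquad k_j=k,\qquad \alpha_j=k^{-1/2}\ \ (j<n),\qquad \alpha_n=\frac{\tau\omega k^{(n-1)/2}}{2\sigma}.
\]
Then LA-$n$, run on $F+\psi$, satisfies
\[
\max_{r\le t_*/h}\|y_r-X(rh)\|\to0\quad\text{in probability as }\omega\to\infty,
\]
uniformly over $(\omega,p)$-ripples $\psi$. These rounds take at most $t_*\sigma^2\omega^{\eps/2}$ iterations.
\end{theorem}

Two choices satisfy \eqref{eq:nk} for small $\eps$ and large $\omega$. For fixed $n$ and $p<2n$, take $k=\lfloor\omega^{2-2\eps}\rfloor$. For arbitrary $p$, take $k=4$ and $n=\lceil(p+1)\log_2\omega\rceil$, so that all inner layers have $\alpha_j=1/2$.

The exponent $2n$ cannot be improved. Note that $f_a$ is $F(x)=-\cos x$ plus an $(\omega,p)$-ripple, and that the gradient flow of this $F$ from $\pi/2$ converges to $0$.

\begin{theorem}\label{thm:lower}
Fix $n\ge0$, $p>2n$ and $M,N\ge1$. There is $c>0$ with the following property. For every admissible schedule with $N$ phases and depth $n$, and for all but at most $N(n+2)$ of the amplitudes \eqref{eq:amp}, the run on $f_a$ from $x_0=\pi/2$ satisfies
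\[
\max_{t\le\exp(\omega^c)}|\E\cos x_t|=o(1)\qquad(\omega\to\infty).
\]
The $o(1)$ term does not depend on the schedule.
\end{theorem}

All proofs are in Appendix~\ref{app}.

\section{GENERALIZATION ANALYSIS}

One may read $F$ as the population loss and $\psi$ as a rapidly varying sampling error. Section~\ref{sec:conv} then says how much of this error each depth can ignore. Here we describe the implicit regularization behind it.

\subsection{Previous Results}

Using the backward error analysis of \citet{smith}, \citet{pushkin} computed the implicit regularizer of Multilayer Lookahead to first order in $\gamma$. It rewards alignment between mini-batch gradients. The effect studied here starts at order $\gamma^2\sigma^2$, and depends on all higher orders.

Smoothing is a known remedy for rough losses. It can be applied explicitly \citep{hazan,damian} or through an inner Langevin loop \citep{chaudhari}, and \citet{kleinberg} interpret SGD itself as working on a smoothed loss. Recently, \citet{wei} and \citet{das} showed that averaging noisy iterates can replace explicit smoothing in tensor PCA. What is new here is how the available smoothing depends on the depth of nesting.

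\subsection{Implicit Objective of Multilayer Lookahead}

Write an iteration $0\le t<m$ of a round as $t=i_1+i_2k_1+\dots+i_nk_1\cdots k_{n-1}$, with digits $0\le i_j<k_j$. Put $V_t=\sum_ji_jv_{j-1}$ and $V=\max_tV_t$, and define
\[
\tilde f(y)=\frac1m\sum_{t<m}\E f\big(y+\sqrt{V_t}\,\zeta\big).
\]
The map $f\mapsto\tilde f$ multiplies the frequency $\xi$ by
\begin{equation}\label{eq:H}
H(\xi)=\prod_{j=1}^n\bigg(\frac1{k_j}\sum_{i=0}^{k_j-1}e^{-iv_{j-1}\|\xi\|^2/2}\bigg).
\end{equation}

\begin{theorem}\label{thm:filter}
Let $\nabla f$ be $L_f$-Lipschitz, let $\gamma L_fm\le1/2$, and put $h=\gamma\alpha_1\cdots\alpha_nm$. The output $y^+$ of a round of level $n$ started at $y$ satisfies
\[
\big\|\E y^+-y+h\nabla\tilde f(y)\big\|\le2h\,\gamma L_fm\,\big(\|\nabla f(y)\|+L_f\sqrt{dV}\big).
\]
\end{theorem}

\subsection{Comparing the Implicit Objectives at Different Depths}

Each factor of \eqref{eq:H} has the form $(1-e^{-ku})/(k(1-e^{-u}))$, with $u$ proportional to $\|\xi\|^2$. Since $1-e^{-\omega^2u}\le\omega^2(1-e^{-u})$, all hyperparameters give
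\begin{equation}\label{eq:ratio}
H(\omega\xi)\ge\omega^{-2n}H(\xi).
\end{equation}
A layer can therefore suppress the ripple, relative to the signal, by at most $\omega^2$. Every inner loop starts at the slow weights, and its first steps see the ripple in the same phase. A longer loop dilutes these steps, but eventually it averages out the signal as well. An additional layer supplies a new factor.

This suggests the lower bound. If the filtered ripple is still higher than the signal, then noise strong enough to cross the ripple also drowns the signal, while weaker noise leaves the weights trapped. Theorem~\ref{thm:filter} is not enough to prove this, because it requires short rounds and its error can exceed the filtered loss. Our main lemma instead controls the whole distribution of a round, one layer at a time, for loops of up to stretched-exponential length.

\section{CONCLUSION}

We proved that each layer of Multilayer Lookahead can turn a stretched-exponential running time into a polynomial one. The gain comes from implicit low-pass filtering, and equals two powers of the frequency per layer.

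The results are worst-case statements for additive Gaussian noise. They do not show that the losses of practical networks have this structure. The lower bounds concern Multilayer Lookahead, and not other methods such as explicit smoothing. They leave open schedules with an unbounded number of phases, and the regime outside \eqref{eq:adm}, where the noise is small and the learning rate is large.

\appendix
\section{MISSING PROOFS}\label{app}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:lower}}

We work in dimension one, with the loss $f_a$. After three auxiliary lemmas, we prove the main lemma, which describes the effect of one layer. Both theorems follow by applying it to each layer in turn. Studying a Markov chain through perturbed Fourier operators is an idea going back to \citet{nagaev}. Up to the end of the main lemma, $C$ denotes absolute constants. After that, constants may depend on the fixed parameters of the theorems.

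\subsubsection{Auxiliary Lemmas}

A \emph{kernel} $P$ is a Markov transition $y\mapsto y+Z(y)$ on $\mathbb{R}$ with three properties. The law of $Z(y)$ is $2\pi$-periodic in $y$, the law of $Z(-y)$ is that of $-Z(y)$, and every exponential moment of $Z(y)$ is bounded in $y$. A round of level $j$ is a kernel, denoted $P_j$. Indeed, $f_a$ is even and periodic, and the displacement is a Gaussian plus a bounded variable. Put
\[
\varphi_P(y,\xi)=\E e^{\ii\xi Z(y)}\quad(\xi\in\mathbb{C}),\qquad b_P(y)=\E Z(y).
\]
The function $b_P$ is odd, and the operator $Pg(y)=\E g(y+Z(y))$ preserves odd functions.

Let $e_\nu(y)=e^{\ii\nu y}$ and $s_\nu(y)=\sin\nu y$. For $g=\sum_{\nu\in\mathbb{Z}}\hat g_\nu e_\nu$ and $W\ge1$, define
\[
\|g\|_W=\sum_{\nu\in\omega\mathbb{Z}}|\hat g_\nu|+W\sum_{\nu\notin\omega\mathbb{Z}}|\hat g_\nu| .
\]
This norm dominates the supremum norm and increases with $W$. It is submultiplicative because $\omega\mathbb{Z}$ is a subgroup. The weight $W$ keeps track of the signal $-\cos x$, which is the only source of frequencies outside $\omega\mathbb{Z}$. We measure the distance from $P$ to a Gaussian step of variance $v$ by
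\[
D_W(P,v)=\sup_{|\mathrm{Im}\,\xi|\le v^{-1/2}}\big\|\varphi_P(\cdot,\xi)-e^{-v\xi^2/2}\big\|_W .
\]
With $v$ understood, we write $\theta_\xi=1-e^{-v|\xi|^2/2}$. Then
\begin{equation}\label{eq:mod}
|e^{-v\xi^2/2}|=e^{v(\mathrm{Im}\,\xi)^2}(1-\theta_\xi).
\end{equation}

\begin{lemma}\label{lem:taylor}
If $D_W(P,v)\le\delta$, then $\|b_P\|_W\le\delta\sqrt v$, and for $|\mathrm{Im}\,\xi|\le v^{-1/2}$,
\begin{align}
\big\|\varphi_P(\cdot,\xi)-e^{-v\xi^2/2}(1+\ii\xi b_P)\big\|_W&\le C\delta\theta_\xi,\label{eq:t1}\\
\big\|\varphi_P(\cdot,\xi)-e^{-v\xi^2/2}\big\|_W&\le C\delta\theta_\xi+C\|b_P\|_W\sqrt{\theta_\xi/v}.\label{eq:t2}
\end{align}
\end{lemma}

\begin{proof}
The Fourier coefficients of $\varphi_P(\cdot,\xi)$ are entire in $\xi$, and the norm is a supremum of moduli of finite linear combinations of coefficients. So Cauchy's estimate and the Schwarz lemma hold in this norm. Cauchy's estimate on the disc $|\xi|\le v^{-1/2}$ bounds $b_P$. By \eqref{eq:mod}, $|\xi e^{-v\xi^2/2}|\le C\sqrt{\theta_\xi/v}$ on the strip. Hence the left side of \eqref{eq:t1} is at most $C\delta$ on the strip. The function inside the norm has a double zero at $\xi=0$, so its norm is at most $C\delta v|\xi|^2$ on the disc. This gives \eqref{eq:t1}, and \eqref{eq:t2} follows.
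\end{proof}

\begin{lemma}\label{lem:series}
Let $\mathcal X\subseteq\mathcal Y$ be normed spaces. Let $Q:\mathcal X\to\mathcal X$, $B:\mathcal X\to\mathcal Y$ and $\Pi:\mathcal Y\to\mathcal X$ be linear, with $\|\Pi\|\le1$, and put $T=Q+\Pi B$. Then
\begin{equation}\label{eq:duh}
T^i-Q^i=\sum_{l<i}Q^{i-1-l}\Pi BT^l .
\end{equation}
If $\sum_{i<k}\|BQ^ig\|\le\rho\|g\|$ for all $g\in\mathcal X$, with $\rho\le1/2$, then $\sum_{i<k}\|BT^ig\|\le2\rho\|g\|$.
\end{lemma}

\begin{proof}
The sum in \eqref{eq:duh} telescopes. Apply $B$ to this identity and sum the norms over $i<k$. The quantity $\Sigma=\sum_{i<k}\|BT^ig\|$ then satisfies $\Sigma\le\rho\|g\|+\rho\Sigma$.
\end{proof}

\begin{lemma}\label{lem:powers}
Let $D_W(P,v)\le\delta$, where $\delta$ is at most a small absolute constant.
\begin{enumerate}
\item[(a)] If $D_W(P',v')\le\delta$, then $D_W(PP',v+v')\le C\delta$.
\item[(b)] If $k\|b_P\|_W^2\le\delta^2v$, then $D_W(P^k,kv)\le C\delta$.
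\end{enumerate}
\end{lemma}

\begin{proof}
Define operators on periodic functions by
\[
P_{[\xi]}g(y)=\E\big[e^{\ii\xi Z(y)}g(y+Z(y))\big],\qquad Q_{[\xi]}e_\nu=e^{-v(\xi+\nu)^2/2}e_\nu .
\]
We have $P_{[\xi]}e_\nu=\varphi_P(\cdot,\xi+\nu)e_\nu$ and $\|g\|_W=\sum_\nu|\hat g_\nu|\|e_\nu\|_W$. Hence, for $|\mathrm{Im}\,\xi|\le v^{-1/2}$, the operator norms satisfy
\begin{equation}\label{eq:op}
\|P_{[\xi]}-Q_{[\xi]}\|_W\le D_W(P,v),\qquad\|Q_{[\xi]}\|_W\le e .
\end{equation}
By the Markov property, $\varphi_{PP'}(\cdot,\xi)=P_{[\xi]}P'_{[\xi]}1$. This proves (a).

For (b), fix $\xi$ with $|\mathrm{Im}\,\xi|\le(kv)^{-1/2}$, and put $B=P_{[\xi]}-Q_{[\xi]}$. By \eqref{eq:t2},
\[
\|Be_\nu\|_W\le C\delta(\theta_{\xi+\nu}+1/k)\|e_\nu\|_W .
\]
By \eqref{eq:mod}, for $i\le k$ the operator $Q_{[\xi]}^i$ multiplies $e_\nu$ by a number of modulus at most $e(1-\theta_{\xi+\nu})^i$. The sum of these moduli over $i<k$ is at most $e\min(k,1/\theta_{\xi+\nu})$. So Lemma~\ref{lem:series} applies with $\Pi=I$ and $\rho=C\delta$, and \eqref{eq:duh} gives $\|P_{[\xi]}^k1-Q_{[\xi]}^k1\|_W\le C\delta$.
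\end{proof}

\subsubsection{Main Lemma}

We call $P$ \emph{$(v,\beta,\lambda,W,\delta)$-regular} if
\[
0\le\lambda W\le\beta,\qquad D_W(P,v)\le\delta,\qquad\|b_P+\beta s_\omega+\lambda s_1\|_W\le\delta\beta .
\]
Here $\beta$ is the drift due to the ripple and $\lambda$ is the drift due to the signal. For $\nu\in\{1,\omega\}$, put $S_\nu=S_\nu(k)=\sum_{i<k}e^{-iv\nu^2/2}$. As in \eqref{eq:ratio},
\begin{equation}\label{eq:S}
S_\nu\le\min(k,1/\theta_\nu),\qquad\theta_1\le\theta_\omega\le\omega^2\theta_1,\qquad S_1\le\omega^2S_\omega .
\end{equation}

\begin{lemma}[Main lemma]\label{lem:main}
There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge3$ and $\Lambda=C_0(\log K)^{C_0}$. Let $P$ be $(v,\beta,\lambda,W,\delta)$-regular, with
\[
W\ge\omega,\qquad\Lambda\delta\le c_0,\qquad\beta\le\delta\sqrt{v\theta_\omega}.
\]
Then for $1\le k\le K$ and $1\le U\le W/\omega$,
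\begin{align}
D_U(P^k,kv)&\le\Lambda\delta,\label{eq:shape}\\
\|b_{P^k}+\beta S_\omega s_\omega+\lambda S_1s_1\|_U&\le\Lambda\delta\beta\big(S_\omega+\tfrac UWS_1\big).\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta_k$ be the maximum of $\delta$ and the numbers $D_{W/\omega}(P^i,iv)$, $1\le i\le k$. We first bound the mean in terms of $\Delta_{k-1}$, and then use this to bound $\Delta_k$ by induction. Let $Q$ be convolution with $\mathcal N(0,v)$, and $B=P-Q$.

\emph{Step 1. If $\Delta:=\Delta_{k-1}\le1/8$, then \eqref{eq:mean} holds with $C\Delta$ in place of $\Lambda\delta$.}

Consider operators on odd functions, with the norm $\|\cdot\|_U$. Odd functions have no constant term, so $\|Q^i\|\le e^{-iv/2}$. By \eqref{eq:op}, $\|P^i-Q^i\|\le\Delta$ for $i<k$. Put $i_0=\lceil2/v\rceil$. If $i_0<k$, then $P^{i_0}$ and $Q^{i_0}$ have norm at most $1/e+1/8<1/2$. Telescoping over blocks of length $i_0$ gives $\|P^i-Q^i\|\le C\Delta(q+1)2^{-q}$ for $i<k$, where $q=\lfloor i/i_0\rfloor$. Since $\min(k,i_0)\le eS_1$,
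\begin{equation}\label{eq:green}
\sum_{i<k}\|P^i-Q^i\|\le C\Delta S_1,\qquad\sum_{i<k}\|P^i\|\le CS_1 .
\end{equation}

Let $\Pi$ be the projection onto the frequencies in $\omega\mathbb{Z}$, so that $\|(I-\Pi)g\|_U\le\frac UW\|g\|_W$. We have $b_{P^k}=\sum_{i<k}P^ib_P$, and we treat $(I-\Pi)b_P$ and $\Pi b_P$ separately. Regularity gives $\|\lambda s_1\|_U\le\frac UW\beta$ and $\|(I-\Pi)b_P+\lambda s_1\|_U\le\frac UW\delta\beta$. By \eqref{eq:green},
\begin{equation}\label{eq:part1}
\Big\|\sum_{i<k}P^i(I-\Pi)b_P+\lambda S_1s_1\Big\|_U\le C\Delta\beta\tfrac UWS_1 .
\end{equation}

Now let $\mathcal X$ be the space of odd functions with frequencies in $\omega\mathbb{Z}$. All our norms agree on $\mathcal X$, and $\sum_{i<k}\|Q^i\|\le S_\omega$ there. For $\nu\in\omega\mathbb{Z}\setminus\{0\}$ we have $\|b_P\|_W\le3\beta\le3\delta\sqrt{v\theta_\nu}$. So \eqref{eq:t2} gives $\|Be_\nu\|_W\le C\delta\theta_\nu$, and hence $\sum_{i<k}\|BQ^ig\|_W\le C\delta\|g\|$ for $g\in\mathcal X$. Lemma~\ref{lem:series}, with $T=Q+\Pi B$, gives
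\[
\sum_{i<k}\|BT^ig\|_W\le C\delta\|g\|,\qquad\Big\|\sum_{i<k}(T^i-Q^i)g\Big\|\le C\delta S_\omega\|g\| .
\]
Moreover, $P^ig-T^ig=\sum_{l<i}P^{i-1-l}(I-\Pi)BT^lg$. Using \eqref{eq:green} again,
\[
\Big\|\sum_{i<k}(P^i-T^i)g\Big\|_U\le C\delta\tfrac UWS_1\|g\| .
\]
Take $g=\Pi b_P$. Since $\|g+\beta s_\omega\|\le\delta\beta$, we have $\|\sum_{i<k}Q^ig+\beta S_\omega s_\omega\|\le\delta\beta S_\omega$. Adding these bounds to \eqref{eq:part1} completes Step 1.

\emph{Step 2. Reduction from $k$ to a shorter block length $w$.}

Let $k\ge2$. If $k\theta_\omega\le4$, put $w=1$. Otherwise, let $\theta$ be the smallest of the numbers $\theta_1,\theta_\omega$ that satisfies $k\theta>4$, and put $w=\lceil\sqrt{k/\theta}\,\rceil$. In both cases $w<k$, and
\begin{equation}\label{eq:w}
\min\Big(k\theta_\nu,\frac k{w^2\theta_\nu}\Big)\le4\qquad\text{for }\nu\in\{1,\omega\}.
\end{equation}
Suppose that $\Delta_w$ is at most a small absolute constant. Step 1 gives $\|b_{P^w}\|_{W/\omega}\le C\beta(S_\omega(w)+S_1(w)/\omega)$. Since $\beta^2\le\delta^2v\theta_\omega\le\delta^2v\omega^2\theta_1$, inequalities \eqref{eq:S} and \eqref{eq:w} yield
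\[
\frac kw\cdot\frac{\|b_{P^w}\|_{W/\omega}^2}{wv}\le C\delta^2\sum_{\nu\in\{1,\omega\}}\frac{k\theta_\nu S_\nu(w)^2}{w^2}\le C\delta^2 .
\]
Write $k=qw+r$ with $0\le r<w$. Apply Lemma~\ref{lem:powers}(b) to the $q$-th power of $P^w$. If $r>0$, compose with $P^r$ using Lemma~\ref{lem:powers}(a). For an absolute constant $C_1\ge2$, we obtain
\begin{equation}\label{eq:rec}
D_{W/\omega}(P^k,kv)\le C_1\Delta_w .
\end{equation}

\emph{Step 3. Counting the reductions.}

Put $z_0=4$ and $z_{l+1}=(z_l-1)^2$. Define
\[
\mathrm{rank}(k)=\sum_{\nu\in\{1,\omega\}}\min\{l\geq0:k\theta_\nu\le z_l\}.
\]
The rank is nondecreasing in $k$. It is at most $C+C\log\log K$ for $k\le K$, because $z_l$ grows doubly exponentially. If $\mathrm{rank}(k)=0$, then $w=1$ and $\Delta_w=\delta$. Otherwise $w\theta\le\sqrt{k\theta}+1$, so $\mathrm{rank}(w)<\mathrm{rank}(k)$. By \eqref{eq:rec} and induction on $k$,
\[
\Delta_k\le C_1^{\mathrm{rank}(k)+1}\delta\le C(\log K)^C\delta .
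\]
For large $C_0$ and small $c_0$, this bound also supplies the smallness needed at each stage of the induction. It proves \eqref{eq:shape}, and Step 1 then proves \eqref{eq:mean}.
\end{proof}

\subsubsection{Proofs of the Stated Results}

Let $a$ be one of the amplitudes \eqref{eq:amp}, so that $\omega^{2n}\le a\le\omega^{p-\eps}$. Alongside \eqref{eq:v}, define
\[
\beta_0=\gamma a\omega,\quad\lambda_0=\gamma,\qquad\beta_j=\alpha_jS_\omega\beta_{j-1},\quad\lambda_j=\alpha_jS_1\lambda_{j-1},\qquad W_j=a\omega^{1-2j},
\]
where the sums $S_\nu$ are formed with $v_{j-1}$ and $k_j$. The strength of the ripple relative to the noise is measured by
\[
\kappa_{-1}=\frac{a\omega}\sigma,\qquad\kappa_j=\frac{\beta_j}{\sqrt{v_j(1-e^{-v_j\omega^2/2})}}\quad(j\ge0).
\]
Each $\kappa_j$ is proportional to $a$. Fix $c>0$ with $c<\min(1,\eps/4)$ and $cC_0(n+1)<\eps/2$. From now on $K=\exp(\omega^c)$.

\begin{lemma}\label{lem:levels}
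Fix $A\ge1$. Let $0\le J\le n$, let $k_1,\dots,k_J\le K$, and suppose that $\kappa_{-1},\dots,\kappa_{J-1}\le A\omega^{-\eps}$. For large $\omega$, the kernel $P_J$ is $(v_J,\beta_J,\lambda_J,W_J,\delta_J)$-regular for some $\delta_J\ge A\omega^{-\eps}$ with $\Lambda\delta_J\le\omega^{-\eps/2}$. If also $\kappa_J\le A\omega^{-\eps}$, then the main lemma applies to $P_J$.
\end{lemma}

\begin{proof}
We have $b_{P_0}=-\beta_0s_\omega-\lambda_0s_1$ and $\lambda_0W_0=\beta_0$, so $\|b_{P_0}\|_{W_0}=2\kappa_{-1}\sqrt{v_0}$. Since $\varphi_{P_0}=e^{-v_0\xi^2/2}\exp(\ii\xi b_{P_0})$, submultiplicativity and \eqref{eq:mod} give
\[
D_{W_0}(P_0,v_0)\le\sup_{z\ge0}e^{1-z^2/2}\big(e^{2\kappa_{-1}z}-1\big)\le C\kappa_{-1}.
\]
So $P_0$ is regular with $\delta_0=CA\omega^{-\eps}$. Put $\delta_j=(2\Lambda)^j\delta_0$. By the choice of $c$, we have $\Lambda\delta_j\le\omega^{-\eps/2}$ for $j\le n$. Also $W_j\ge\omega$ for $j\le n$.

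Suppose that $P_{j-1}$ is regular, where $j\le J$. Apply the main lemma with $k=k_j$ and $U=W_j=W_{j-1}/\omega^2$. The displacement of $P_j$ is $\alpha_j$ times that of $P_{j-1}^{k_j}$. The distance $D_U$ is unchanged when the displacement is multiplied by $\alpha_j$ and the variance by $\alpha_j^2$, so $D_{W_j}(P_j,v_j)\le\delta_j$. The other two conditions of regularity follow from \eqref{eq:mean} and $S_1\le\omega^2S_\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A layer with $k_j>K$ never synchronizes within the horizon, so we may discard it together with the layers above it. In each phase there are at most $n+2$ numbers $\kappa_j$. Consecutive amplitudes differ by the factor $\omega^{2\eps}$, so each $\kappa_j$ lies in $(\omega^{-\eps},\omega^\eps)$ for at most one amplitude. Discard these amplitudes, of which there are at most $N(n+2)$, and fix one of the others.

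It suffices to prove the following for a single phase, started at any $y\in\mathbb{R}$. For each $t\le K$ there is $\rho_t\in[0,1]$, independent of $y$, such that
\begin{equation}\label{eq:phase}
\E\cos x_t=\rho_t\cos y+o(1),
\end{equation}
uniformly in $y$, $t$ and the hyperparameters. The theorem follows by composing at most $N$ phases, since $\cos(\pi/2)=0$.

\emph{Case 1: all $\kappa_j\le\omega^{-\eps}$.} Let $n'\le n$ be the number of layers. The point $x_t$ is obtained from $y$ by running a power of $P_{n'}$, then a power of $P_{n'-1}$, and so on down to $P_0$. The exponents are determined by $t$ and are at most $K$. By Lemma~\ref{lem:levels}, \eqref{eq:shape} with $U=1$, and \eqref{eq:op}, each of these powers is within $o(1)$ of a Gaussian convolution in operator norm. A Gaussian convolution multiplies the cosine by a number in $[0,1]$. This proves \eqref{eq:phase}.

\emph{Case 2: some $\kappa_j\ge\omega^\eps$.} Put $u=\omega^{1+\eps/2}$. We first find a level $J\geq0$ whose displacement satisfies, uniformly in $x$,
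\begin{equation}\label{eq:cold}
\E e^{\pm uZ(x)}=1+u\beta_J\big(\mp\sin\omega x+o(1)\big),\qquad u\beta_J=o(1).
\end{equation}

Suppose that $\kappa_{-1}\ge\omega^\eps$. Then $\sigma<G$, so $\gamma\le1/L$ by admissibility. Take $J=0$. We have $u\beta_0\le\omega^{-\eps/2}$, $uv_0=u\beta_0^2/\kappa_{-1}^2=o(\beta_0)$, and $\lambda_0=o(\beta_0)$. So \eqref{eq:cold} follows from $\E e^{\pm uZ}=\exp(\pm ub_{P_0}+u^2v_0/2)$.

Otherwise, let $J\ge0$ be the first index with $\kappa_J\ge\omega^\eps$. Then $P_J$ is regular by Lemma~\ref{lem:levels}, and we drop the index $J$ from its parameters. By Lemma~\ref{lem:taylor}, $\beta\le2\|b_{P_J}\|_W\le2\delta\sqrt v$. Hence $\sqrt{\theta_\omega}\le2\delta\omega^{-\eps}$. In particular $\theta_\omega$ is small, so $\theta_\omega\ge v\omega^2/4$. It follows that
\[
\omega\sqrt v\le4\delta\omega^{-\eps},\qquad\beta\ge\omega^{1+\eps}v/2 .
\]
Thus $u\sqrt v=o(1)$, $u\beta=o(1)$ and $uv=o(\beta)$. Since $\lambda\le\beta/\omega$, regularity gives $b_{P_J}(x)=-\beta(\sin\omega x+o(1))$. Now \eqref{eq:t1} at $\xi=\mp\ii u$ gives \eqref{eq:cold}.

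Next we show that the outer layers cannot leave this trap. Let $w_-\le y\le w_+$ be consecutive multiples of $2\pi/\omega$, and put
\[
\mathcal I=[w_--1/\omega,\ w_++1/\omega],\qquad\Phi(x)=e^{u(x-w_+)}+e^{u(w_--x)} .
\]
Take $x\in\mathcal I$ and consider the first term of $\Phi$. If $x\ge w_++1/(2\omega)$, then $\sin\omega x\ge\sin(1/2)$, and by \eqref{eq:cold} a round of level $J$ does not increase this term in expectation. Otherwise its expectation after the round is at most $2e^{u/(2\omega)}$. The second term is symmetric. Therefore
\begin{equation}\label{eq:lyap}
\E\,\Phi(x+Z(x))\le\Phi(x)+4e^{u/(2\omega)} .
\end{equation}

Modify the algorithm so that a round of level $J$ started outside $\mathcal I$ returns its starting point. Then \eqref{eq:lyap} holds for all $x$, and the two runs agree until the first such start. The starting point of each round of level $J$ is a convex combination, with deterministic weights, of $y$ and the outputs of earlier rounds of that level. Since $\Phi$ is convex, induction shows that the starting point following $l$ such rounds has $\E\Phi\le2+4le^{u/(2\omega)}$. Outside $\mathcal I$ we have $\Phi\ge e^{u/\omega}$. So the probability that one of the first $K+1$ starting points lies outside $\mathcal I$ is at most
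\[
CK^2\exp(-\omega^{\eps/2}/2)=o(1).
\]

Let $y'$ be the starting point of the round of level $J$ that contains iteration $t$. As $\mathcal I$ has length $O(1/\omega)$, we have $\E\cos y'=\cos y+o(1)$. The point $x_t$ is obtained from $y'$ by powers of $P_{J-1},\dots,P_0$, and the argument of Case 1 applies to these. This proves \eqref{eq:phase}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss is separable, so the coordinates evolve independently. By Hoeffding's inequality, at any fixed iteration $\mathcal E$ deviates from its mean by more than $\eta/4$ with probability at most $2e^{-\eta^2d/32}$.

(ii) Theorem~\ref{thm:lower} gives $\E\,\mathcal E(x_t)\ge1-N(n+2)/M-o(1)\ge1-3\eta/4$ for $t\le\exp(\omega^c)$. A union bound over $t$ finishes the proof, after decreasing $c$ if necessary.

(i) Take
\[
\gamma=\frac1{\omega\sigma},\qquad k_1=\omega^2,\qquad k_2=\dots=k_{n+1}=\omega^4,\qquad\alpha_1=\dots=\alpha_n=\omega^{-2}.
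\]
We choose $\alpha_{n+1}$ below. Then $v_0=\omega^{-2}$ and $v_j=\omega^{-4}$ for $1\le j\le n$. In every layer $k_jv_{j-1}=1$ and $v_{j-1}\omega^2\le1$, so
\begin{equation}\label{eq:Sj}
e^{-1/2}k_j\le S_1\le k_j,\qquad S_\omega\le4k_j/\omega^2 .
\end{equation}

Fix a coordinate, with amplitude $a\le\omega^{2n+1-\eps}$. We have $\beta_0=a/\sigma$, and \eqref{eq:Sj} gives $\beta_j\le Ca/(\sigma\omega^2)$ for $1\le j\le n$. Hence $\kappa_j\le Ca\omega/\sigma\le C\omega^{-\eps}$ for $-1\le j\le n$. By Lemma~\ref{lem:levels}, the main lemma applies to $P_n$. We use it with $k=k_{n+1}$ and $U=1$.

Put $\ell=\lambda_nS_1$, with $S_1$ formed from $v_n$ and $k_{n+1}$. This number does not depend on $a$, and by \eqref{eq:Sj} it is within constant factors of $\omega^{2n+1}/\sigma=o(1)$. Also by \eqref{eq:Sj}, $\beta_n\le C\lambda_nW_n$. Consequently,
\[
\beta_nS_1/W_n\le C\ell,\qquad\beta_nS_\omega\le C\ell W_n/\omega^2\le C\ell\omega^{-\eps}.
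\]
By \eqref{eq:mean}, the displacement of $P_n^{k}$ from $y$ has mean $-\ell(\sin y+o(1))$, uniformly in $y$. By \eqref{eq:shape} at $\xi=\pm\ii$, its second moment is at most $C$.

Set $\alpha_{n+1}=\tau\ell$ and $h=\tau\ell^2$, for a constant $\tau\in(0,1)$. In our coordinate, the slow weights satisfy
\[
y_{r+1}=y_r-h(\sin y_r+o(1))+\Xi_r,
\]
where the $\Xi_r$ are martingale differences with variance at most $C\tau h$. Let $X$ solve $\dot X=-\sin X$, $X(0)=\pi/2$. Choose $t_*$ with $X(t_*)\le\eta/4$, and put $R=\lceil t_*/h\rceil$. The discrete Gr\"onwall inequality gives
\[
\E|y_R-X(Rh)|\le e^{t_*+1}\big(C\sqrt{\tau(t_*+1)}+o(1)\big),
\]
which is at most $\eta/4$ for a small constant $\tau$. Since $1-\cos y\le|y|$, we get $\E\,\mathcal E(y_R)\le\eta/2$, and Hoeffding's inequality gives the claim. The number of iterations is $R\,\omega^{4n+2}\le C\omega^{4n+2}/\ell^2\le C\sigma^2$.
\end{proof}

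\subsection{Proof of Theorem~\ref{thm:filter}}

If $t$ has digits $i_1,\dots,i_n$, then $x_t-y$ is the sum over $j$ of the displacements of $i_j$ complete rounds of level $j-1$. These rounds use disjoint sets of iterations. Separating their Gaussian parts, we get
\[
x_t=y+z_t+u_t,\qquad z_t\sim\mathcal N(0,V_tI_d),\qquad\|u_t\|\le\gamma\sum_{s<t}\|\nabla f(x_s)\| .
\]
For $q\ge1$, let $\Gamma_q=\max_{t<m}(\E\|\nabla f(x_t)\|^q)^{1/q}$, which is finite. Smoothness gives
\[
\Gamma_q\le\|\nabla f(y)\|+L_f\max_t(\E\|z_t\|^q)^{1/q}+\gamma L_fm\Gamma_q .
\]
Since $\gamma L_fm\le1/2$,
\begin{equation}\label{eq:Gamma}
\Gamma_q\le2\|\nabla f(y)\|+2L_f\max_t(\E\|z_t\|^q)^{1/q}.
\end{equation}
The displacement of the whole round is
\begin{equation}\label{eq:round}
y^+-y=-\frac hm\sum_{t<m}\big(\nabla f(x_t)+\sigma\zeta_t\big).
\end{equation}
Take expectations. Replacing $\E\nabla f(x_t)$ by $\E\nabla f(y+z_t)$ changes it by at most $\gamma L_fm\Gamma_2$, and the average of the new terms is $\nabla\tilde f(y)$. Now use \eqref{eq:Gamma} with $q=2$. \qed

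\subsection{Proof of Theorem~\ref{thm:upper}}

We write $\mathrm{poly}$ for any quantity bounded by a fixed power of $\omega$, independent of $\sigma$. We choose $C$ so that each of the finitely many terms $\mathrm{poly}/\sigma$ below is $o(1)$. In particular $\alpha_n\le1$, and $\gamma L_fm=\mathrm{poly}/\sigma$. The number $h$ agrees with that of Theorem~\ref{thm:filter}, and $\sqrt h=\mathrm{poly}/\sigma$.

\emph{The filtered loss.} We have $v_j=4/\omega^2$ for all $j<n$. Hence $V\le4nk/\omega^2\le4\omega^{-\eps}$, and $\|\nabla\tilde F-\nabla F\|\le\sqrt{dV}=o(1)$. For $\|\xi\|\ge\omega$, each factor of \eqref{eq:H} is at most $k^{-1}\sum_{i\geq0}e^{-2i}\le2/k$. Let $\mathcal A$ be the Banach algebra of Fourier transforms of finite complex measures, normed by total variation. By \eqref{eq:nk}, $\|\tilde\psi\|_{\mathcal A}\le\omega^{-\eps}$.

The Gaussian part of \eqref{eq:round} has covariance $h\tau I_d$. Let $Z=y^+-y$, where $y$ lies in a fixed bounded set. Theorem~\ref{thm:filter} and \eqref{eq:Gamma} with $q=3$ give
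\begin{equation}\label{eq:moments}
\begin{gathered}
\E Z=-h\big(\nabla F(y)+\nabla\tilde\psi(y)+o(1)\big),\\
\E ZZ^\top=h\tau I_d+O(\mathrm{poly}\cdot h^{3/2}),\qquad\E\|Z\|^3\le\mathrm{poly}\cdot h^{3/2}.
\end{gathered}
\end{equation}

\emph{A corrector.} The filtered ripple is low, but its gradient may still be large. We remove it by a change of variables $\Psi(x)=x+\chi(x)$, as in homogenization \citep{pavliotis}. Let $\rho=e^{-2\tilde\psi/\tau}-1$, so that $\|\rho\|_{\mathcal A}=O(\omega^{-\eps/2})$. For each coordinate $i$, consider the equation
\[
\chi_i=\big(1-\tfrac\tau2\Delta\big)^{-1}\Big[\tfrac\tau2\,\mathrm{div}(\rho\nabla\Psi_i)-\rho\chi_i\Big],
\]
where $\Delta$ is the Laplacian. We solve it in the norm $\tau^{-1/2}\|\chi_i\|_{\mathcal A}+\sum_l\|\partial_l\chi_i\|_{\mathcal A}$. The multipliers $(\sqrt\tau\|\xi\|)^q/(1+\tau\|\xi\|^2/2)$ are at most $2$ for $q=0,1,2$. So the right side is an affine map of $\chi_i$ whose constant term and Lipschitz constant are both $O(\|\rho\|_{\mathcal A})$. It has a real fixed point, and $\chi$ and its Jacobian are $o(1)$ uniformly.

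The fixed point satisfies $\frac\tau2\mathrm{div}((1+\rho)\nabla\Psi_i)=(1+\rho)\chi_i$ in the sense of distributions. Equivalently,
\begin{equation}\label{eq:corr}
\tfrac\tau2\Delta\Psi_i-\langle\nabla\tilde\psi,\nabla\Psi_i\rangle=\chi_i .
\end{equation}
This bounds $\|\Delta\chi_i\|_{\mathcal A}$, and hence the norms of all second derivatives of $\chi_i$, by $\mathrm{poly}$. Differentiating \eqref{eq:corr} bounds the third derivatives in the same way.

\emph{Following the flow.} Taylor's formula, \eqref{eq:moments} and \eqref{eq:corr} give
\[
\E\big[\Psi(y^+)-\Psi(y)\big]=-h\big(\nabla F(y)+o(1)\big),\qquad\E\|\Psi(y^+)-\Psi(y)\|^2=O(h\tau).
\]
Let $r_*$ be the first $r$ with $\|y_r-X(rh)\|>1$. For $r<\min(r_*,t_*/h)$, the slow weights lie in a fixed bounded set, so these estimates apply. By Doob's inequality, the maximum of the stopped martingale part of $\Psi(y_r)$ is $O(\sqrt\tau)$ in $L^2$. Since $\Psi(y)=y+o(1)$,
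\[
\max_{r\le\min(r_*,\,t_*/h)}\Big\|y_r-y_0+h\sum_{l<r}\nabla F(y_l)\Big\|\to0\quad\text{in probability}.
\]
By the discrete Gr\"onwall inequality, the maximum of $\|y_r-X(rh)\|$ over the same range tends to $0$ in probability. In particular, $r_*>t_*/h$ with probability tending to $1$. The number of iterations is at most $mt_*/h=t_*\sigma^2/\tau$. \qed

\end{document}
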